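# Singular Values in Matrix Subspaces and the Limits of Concave Low-Rank Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound from below the number of linear measurements, however designed, that concave minimization needs to recover all complex $n_1\times n_2$ matrices of rank at most $r$, in the regime $1\ll r\ll n_2\le n_1$. For $n\times n$ matrices, the nuclear norm and the Schatten quasinorms close to it need more than $4.74\,rn$ measurements, whereas $4rn$ suffice for rank minimization. For tall matrices ($n_1\gg n_2$) and every nonzero concave penalty $f$ with $\int_0^1 f(t)\,dt/t<\infty$, the optimal number is $(C_f+o(1))\,rn_1$, with an explicit constant $C_f\in(2,4]$. The lower bounds come from a construction of matrices with approximately prescribed singular values in an arbitrary subspace.

*Key words and phrases:* Compressive sensing, low-rank recovery, concave minimization, null space property, singular values, lower bounds

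*AMS classification:* 15A18, 60B20, 90C26, 94A12.

In Compressive Sensing, a recovery method is judged by the number of measurements it consumes. Call *penalty* a nonzero concave function $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$, and put $F(Z):=\sum_i f(\sigma_i(Z))$. The concave Mirsky inequality, due to Audenaert [2] and given a short proof by Foucart [6], reads

$$\sum_i|f(\sigma_i(X))-f(\sigma_i(Y))|\le F(X-Y).\tag{1}$$

In particular, $F$ is subadditive. Let $\mathcal A:\mathbb C^{n_1\times n_2}\to\mathbb C^m$ be complex-linear. By [6, Theorem 2], each $X$ of rank at most $r$ is the only minimizer of $F(Z)$ subject to $\mathcal A(Z)=\mathcal A(X)$ exactly when

$$\sum_{i\le r}f(\sigma_i(M))<\sum_{i>r}f(\sigma_i(M))\qquad\text{for all }M\in\ker\mathcal A\setminus\{0\}.\tag{2}$$

Let $m_f$ be the least $m$ for which some map satisfies (2). Corollary 3 of [6] gives $m_f\le m_{\rm id}$. We ask how much can be gained in this inequality, and how close $m_f$ can come to the number $2r(n_1+n_2-2r)$ that is necessary and generically sufficient for rank minimization (see [5, 14] for the square case).

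Upper bounds come from random maps. For instance, about $16rn$ Gaussian measurements suffice for the nuclear norm on real $n\times n$ matrices [10], and [12] treats block-sparse vectors with long blocks. The lower bounds we know of that hold for all maps are dimension counts and order estimates based on Gelfand widths [4]. They leave open whether a well-designed map could make the nuclear norm as economical as the rank.

We obtain two answers as $r\to\infty$ and $n_2/r\to\infty$. For square matrices, Theorem 4 gives $m_{\rm id}\ge((1+3\pi/8)^2-o(1))\,rn$. For tall matrices, Theorem 2 determines $m_f$ asymptotically for every penalty such that

$$\tilde f(t):=\int_0^t\frac{f(x)}{x}\,dx<\infty\qquad\text{for }t>0.\tag{3}$$

Both rest on the construction behind Theorem 1. Its closest predecessor is the description by Belinschi, Collins, and Nechita [3] of the singular values occurring in a *random* subspace. Here the subspace is arbitrary. The moment bounds for random subsets of an arbitrary frame in [9] are similar in spirit. We borrow operator scaling [7], the leave-one-out resolvent method [11], the randomized Kaczmarz iteration [13], and Maurey's sampling argument.

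We write $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$ for the nuclear (or $\ell_1$), Frobenius (or Euclidean), and operator norms. Gaussians are complex, centered, and circularly symmetric. A Gaussian matrix $B$ has *covariance at most* $\kappa$ if $\mathbb E|\operatorname{tr}A^*B|^2\le\kappa\|A\|_2^2$ for all $A$. We use the following standard facts (see e.g. [1]).

- If $\phi$ is $L$-Lipschitz for $\|\cdot\|_2$, then $\operatorname{Var}\phi(B)\le\kappa L^2$.
- If $\phi$ is also real, then $\log\mathbb E e^{\phi(B)}\le\mathbb E\phi(B)+\kappa L^2$, and $\phi(B)$ deviates from its median by more than $t$ with probability at most $2e^{-t^2/(\kappa L^2)}$.
- With probability tending to one as $p\to\infty$, the singular values of a standard Gaussian $p\times p'$ matrix, $p'\le p$, lie within $\sqrt{p'}+o(\sqrt p)$ of $\sqrt p$.

**Theorem 1.** Fix a penalty $f$ satisfying (3), numbers $s_1\ge\dots\ge s_J>0$, and

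$$0<\alpha<\frac{(s_1+\dots+s_J)^2}{s_1^2+\dots+s_J^2}.$$

Consider a sequence of subspaces $\mathcal V\subset\mathbb C^{n_1\times n_2}$ of codimension at most $\alpha kn_1$, where $k$, $n_1/k$, and $n_2/k$ tend to infinity. Let $\bar s$ list each $s_j$ exactly $k$ times, followed by zeros. Then there are matrices $M\in\mathcal V$ with

$$\sum_i|f(\sigma_i(M))-f(\bar s_i)|=o(k).$$

*Proof.* Write $n:=n_1$, $N:=Jk$, and $\mathcal V=\ker\mathcal A$ with $m\le\alpha kn$. It is enough to show that, for each $\varepsilon>0$, every subsequence has a further subsequence along which the sum is at most $\varepsilon k$. Constants $C$ may depend on the fixed parameters, but not on $k,n_1,n_2$.

For later use, we carry out Steps 1–4 under the more general assumption that, for some $s_0\ge0$,

$$\alpha<\alpha_0:=\frac{(s_0+s_1+\dots+s_J)^2}{s_1^2+\dots+s_J^2}.$$

The present theorem uses $s_0=0$. Fix $\alpha'\in(\alpha,\alpha_0)$ and a large integer $\omega\ge9$. Put $a:=\alpha\omega^2k$ and $b:=an/n_2$.

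*Step 1: normalizing the measurements.* We claim that there are matrices $0\preceq S\preceq I_n$ and $0\preceq T\preceq I_{n_2}$, and at most $m$ orthonormal matrices $A_\nu$, such that

$$\operatorname{rank}(I-S)\le\frac n{\omega^2},\quad\operatorname{rank}(I-T)\le\frac{n_2}{\omega^2},\quad\sum_\nu A_\nu A_\nu^*\preceq aI,\quad\sum_\nu A_\nu^*A_\nu\preceq bI,\tag{4}$$

and such that the map $\mathcal K(Z):=(\operatorname{tr}A_\nu^*Z)_\nu$ satisfies

$$\mathcal K(Z)=0\ \Longrightarrow\ \mathcal A(SZT)=0.\tag{5}$$

For $\theta>0$, set $\mathcal A_{S,T}(Z):=\mathcal A(SZT)$ and $\Omega:=\mathcal A_{S,T}\mathcal A_{S,T}^*+\theta I$. Minimize

$$\log\det\Omega-2a\log|\det S|-2b\log|\det T|$$

over invertible contractions $S,T$. The minimum is attained, since the function tends to infinity when $\det S\det T\to0$. By polar decomposition, we may take $S$ and $T$ positive definite.

Let $A_\nu$ be the matrices representing $\mathcal K_\theta:=\Omega^{-1/2}\mathcal A_{S,T}$, and let $R:=\sum A_\nu A_\nu^*$, so that $\operatorname{tr}R\le m$. For Hermitian $\Delta$, the derivative of the function along $Se^{t\Delta}$ at $t=0$ is $2\operatorname{tr}\Delta(R-aI)$. Every $\Delta\preceq0$ is an admissible direction, hence $R\preceq aI$. The projection onto the range of $I-S$ is also admissible, hence $a\operatorname{rank}(I-S)\le\operatorname{tr}R\le m$. The same argument applies to $T$ and yields (4).

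Now let $\theta\to0$ along a sequence for which $S,T,\Omega,\mathcal K_\theta$ converge. The bounds (4) persist. The limits satisfy $\mathcal A_{S,T}=\Omega^{1/2}\mathcal K_0$ and $\Omega\mathcal K_0\mathcal K_0^*=\Omega$. Composing $\mathcal K_0$ with the projection onto the range of $\Omega$ gives a map $\mathcal K$ with $\mathcal K\mathcal K^*=I$ on that range. It satisfies (4) and (5).

*Step 2: a random block.* Let $P$ be an orthogonal projection of rank $p:=\lceil n/\omega^2\rceil$ whose range contains that of $I-S$. With $g\in\mathbb C^{n_2}$ and $G\in\mathbb C^{\omega Np\times n}$ independent and standard Gaussian, define a Gaussian matrix $B$ by

$$Bx:=k^{-1/2}\big(\mathcal K(xg^*),\ p^{-1/2}GPx\big),\qquad x\in\mathbb C^n.$$

The second component will keep our vectors away from the directions that $S$ shrinks. For $\omega$ and $k$ large, $B$ has $\tilde m\le\alpha'kn$ rows. By (4), its covariance is at most $\kappa:=\max\{b,1/p\}/k=o(n/k)$. With $\rho:=\alpha\omega^2+\omega J$, we have

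$$\mathbb E BB^*=\frac1kI,\qquad\mathbb EB^*B\preceq\rho I,\qquad\mathbb E(BB^*)^2\preceq\frac{\rho+1}kI.\tag{6}$$

The last bound follows from Wick's formula $\mathbb E(BB^*)^2=(\mathbb EBB^*)^2+\mathbb E[B(\mathbb EB^*B)B^*]$.

Let $\mathbf B:=[B_1|\cdots|B_N]$ consist of independent copies of $B$, built from vectors $g_1,\dots,g_N$. Split the indices into $J$ consecutive groups of size $k$. For $d\in\mathbb R^J$, let $D$ be block diagonal, with blocks $d_jI_n$ in group $j$, and put $\mathbf H:=\mathbf B^*\mathbf B+D$.

*Step 3: many small eigenvalues.* We claim that, if

$$s_0^2+\sum_{j=1}^Jd_js_j^2<0,\tag{7}$$

then for each $\gamma>0$ the expected number of eigenvalues of $\mathbf H$ below $\gamma$ is eventually at least a positive constant times $kn$.

Let $d_*:=\min_jd_j<0$. For $x>-d_*$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{j\ge0}s_j\Big)^2\le\Big(1+\sum_{j\ge1}\frac1{x+d_j}\Big)\Big(s_0^2+\sum_{j\ge1}(x+d_j)s_j^2\Big).$$

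Together with (7), this shows that

$$x+\sum_j\frac x{x+d_j}\ge\alpha_0\qquad\text{for all }x>-d_*.\tag{8}$$

Suppose that the expected number is $o(kn)$ along a subsequence. Fix $\eta>0$ and set

$$z:=\mathrm i\eta,\qquad\mathbf G:=(\mathbf H-z)^{-1},\qquad L:=I-\mathbf B\mathbf G\mathbf B^*=\big(I+\mathbf B(D-z)^{-1}\mathbf B^*\big)^{-1}.$$

Then $\operatorname{Im}L\preceq0$. Also $\|L\|\le C$, because $\mathbf B^*\mathbf B=\mathbf H-D$ gives $\|\mathbf B|\mathbf G|^{1/2}\|^2\le1+\|D\|/\eta$. The matrix $L_i$ defined in the same way without the block $B_i$ has the same two properties, and $\operatorname{rank}(L-L_i)\le n$.

Let $B$ be a further independent copy, and put $Q:=B^*LB$ and $Q_i:=B^*L_iB$. Expanding $L-L_i$ in rank-one terms and using (6), we get

$$\mathbb E\|Q-Q_i\|_1\le\frac{\mathbb E\|L-L_i\|_1}k\le\frac{Cn}k.$$

For $i$ in group $j$, the Schur complement formula shows that the diagonal block $\mathbf G_{ii}$ has the law of $(Q_i+d_j-z)^{-1}$. This inverse and $(Q+d_j-z)^{-1}$ have norm at most $1/\eta$, so their expected distance in nuclear norm is $o(n)$. Moreover,

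$$\tilde m=\operatorname{tr}L+\operatorname{tr}\big(I-(D-z)\mathbf G\big),\qquad\mathbb E\operatorname{tr}L=k\,\mathbb E\operatorname{tr}Q.$$

If $\zeta$ denotes a uniformly chosen eigenvalue of $Q$, we conclude that

$$\frac{\tilde m}{kn}=\mathbb E\Big[\zeta+\sum_j\frac\zeta{\zeta+d_j-z}\Big]+o(1).\tag{9}$$

We have $\operatorname{Im}\zeta\le0$ and, by (6), $\mathbb E|\zeta|^2\le\mathbb E\|Q\|_2^2/n\le C$. Along a subsequence, $\zeta$ therefore converges in law to some $\zeta_\infty$, and the expectation in (9) converges accordingly.

To locate $\zeta_\infty$, put $\ell(A):=\gamma\operatorname{Im}A-\eta\operatorname{Re}A$. For real $\lambda$,

$$\ell\Big(\frac1{\lambda-z}\Big)=\frac{\eta(\gamma-\lambda)}{\lambda^2+\eta^2},$$

which is bounded, and is nonpositive for $\lambda\ge\gamma$. Our assumption thus gives

$$\sum_i\mathbb E\operatorname{tr}\ell(\mathbf G_{ii})_+\le\mathbb E\operatorname{tr}\ell(\mathbf G)_+=o(kn).$$

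By symmetry within a group, each term on the left is $o(n)$. Schur triangularization shows that $\sum_l\ell(\lambda_l(A))_+\le\operatorname{tr}\ell(A)_+$ for any square matrix $A$. It follows that $\ell(1/(\zeta_\infty+d_*-z))\le0$ almost surely.

Writing $\zeta_\infty=x-\mathrm iy$ with $y\ge0$, this says that $y+\eta\le(\eta/\gamma)(x+d_*)$. In particular $x>-d_*$, and

$$\operatorname{Re}\frac{\zeta_\infty}{\zeta_\infty+d_j-z}=\frac{x(x+d_j)+y(y+\eta)}{(x+d_j)^2+(y+\eta)^2}\ge\frac1{1+\eta^2/\gamma^2}\cdot\frac x{x+d_j}.$$

Now (8) and (9) give $\alpha'\ge\alpha_0/(1+\eta^2/\gamma^2)$, which is false for small $\eta$. The claim is proved.

*Step 4: an approximate solution.* Fix $\tau\in(0,1/2)$. We claim that, if $\omega$ is large and $\delta\in(0,1)$ is small in terms of $\alpha,s_0,\dots,s_J,\tau$, then along a subsequence there is a random matrix $Y_0$ of rank at most $N$ with the following properties.

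(a) With probability at least $1-\tau$, the matrix $Y:=SY_0T$ satisfies $\|\sigma(Y)-\bar s\|_2^2\le\tau^2k$.

(b) $\mathbb E\|\mathcal K(Y_0)\|_2^2\le(s_0^2+\delta)k^2/n_2$.

(c) Given $\mathbf B$, the vector $\mathcal K(Y_0)$ is Gaussian with covariance at most $Ck/(nn_2)$.

For each rational $d$ satisfying (7), choose $\gamma>0$ so that the numbers $d_j+2\gamma$ still satisfy (7). Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-\gamma]$ and to $0$ on $[0,\infty)$, and let $\Gamma:=\chi(\mathbf H)$. Then $\|\Gamma\|\le1$ and $\|\mathbf B\Gamma\mathbf B^*\|\le\|D\|$. Put

$$e_0:=\frac{\mathbb E\operatorname{tr}\mathbf B\Gamma\mathbf B^*}{kn},\qquad e_j:=\frac{\mathbb E\operatorname{tr}\Gamma_{ii}}n\quad(i\text{ in group }j).$$

Along a diagonal subsequence, $(e_0,\dots,e_J)$ converges for every such $d$. Step 3, applied to the numbers $d_j+2\gamma$, shows that

$$\lim\Big(e_0+\sum_jd_je_j\Big)=\lim\frac{\mathbb E\operatorname{tr}\mathbf H\Gamma}{kn}<0.\tag{10}$$

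The map $\mathbf B\mapsto\Gamma$ is $C$-Lipschitz for $\|\cdot\|_2$. Indeed, in an eigenbasis of $\mathbf H$, its differential multiplies the entries of $\dot{\mathbf B}^*\mathbf B+\mathbf B^*\dot{\mathbf B}$ by the divided differences $\chi[\lambda,\lambda']$. With $c:=\|D\|+1$, the matrix $\mathbf B(\mathbf H+c)^{-1/2}$ is a contraction. The numbers $\chi[\lambda,\lambda']\sqrt{\lambda'+c}$ are bounded, since $|\chi[\lambda,\lambda']|\le1/\lambda'$ for $\lambda'\ge1$. This gives the Lipschitz bound.

Consequently, the $N\times N$ matrix $\Theta:=(\operatorname{tr}\Gamma_{li}/n)_{i,l}$ satisfies

$$\mathbb E\|\Theta-\mathbb E\Theta\|_2^2\le CN^2\kappa/n=o(k).$$

The symmetries $B_i\mapsto-B_i$ show that $\mathbb E\Theta$ is diagonal, with entries $e_j$ in group $j$.

The closed convex cone generated by the limits of $(e_0,\dots,e_J)$ and by $(1,0,\dots,0)$ contains $(s_0^2,\dots,s_J^2)$. Otherwise, some linear form would be nonnegative on the cone and negative at this point. As the cone lies in $\mathbb R_+^{J+1}$, we could increase its coefficients slightly and rescale them to $(1,d)$ with $d$ rational. This would contradict (10).

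Hence a fixed finite nonnegative combination of the matrices above, again called $\Gamma$, satisfies, for large $k$,

$$\|\Gamma\|+\|\mathbf B\Gamma\mathbf B^*\|\le C,\qquad\mathbb E\operatorname{tr}\mathbf B\Gamma\mathbf B^*\le(s_0^2+\delta)kn,\qquad\mathbb E\|\Theta-\Sigma^2\|_2^2\le\delta k,$$

where $\Sigma:=\operatorname{diag}(\bar s_1,\dots,\bar s_N)$. Given $\mathbf B$, draw a Gaussian vector $\mathbf x=(x_1,\dots,x_N)$ with covariance $\Gamma$. Put

$$X:=[x_1|\cdots|x_N],\qquad V:=[g_1|\cdots|g_N],\qquad Y_0:=(nn_2)^{-1/2}XV^*.$$

Since $\mathcal K(Y_0)$ is the first component of $\sqrt{k/(nn_2)}\,\mathbf B\mathbf x$, properties (b) and (c) hold.

It remains to check (a). Conditionally on $\mathbf B$, the product $x_i^*x_l$ has mean $n\Theta_{il}$ and variance $\operatorname{tr}\Gamma_{ii}\Gamma_{ll}\le Cn$. As $N^2/n=o(k)$, we get $\mathbb E\|X^*X/n-\Sigma^2\|_2^2\le2\delta k$ for large $k$.

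By the bounds on extreme singular values, two things happen with probability tending to one. The second component of $\mathbf B\mathbf x$ has norm at least $\frac12\sqrt\omega\,\|PX\|_2$, and the $N$ singular values of $V^*T/\sqrt{n_2}$ lie in $[1-1/\omega,1+1/\omega]$. On this event, $\sigma_i(Y)$ and $\sigma_i(SX)/\sqrt n$ differ by a factor in that interval. Since $\|SX-X\|_2\le\|PX\|_2$, the Hoffman–Wielandt inequality also gives

$$\Big\|\frac{\sigma(SX)}{\sqrt n}-\bar s\Big\|_2\le\frac{2\|\mathbf B\mathbf x\|_2}{\sqrt{\omega n}}+\frac1{s_J}\Big\|\frac{X^*X}n-\Sigma^2\Big\|_2.$$

The expectation of $\|\sigma(Y)-\bar s\|_2^2$ over this event is therefore at most $C_s(\delta+1/\omega)k$, where $C_s$ depends only on $s_0,\dots,s_J$. Markov's inequality yields (a).

*Step 5: removing the residual.* We claim that, for every vector $w$, there is a matrix $E$ with

$$\mathcal K(E)=w,\qquad F(E)\le3(\rho+1)\,k\,\tilde f(t),\qquad t:=\frac{\sqrt{n_2}}k\|w\|_2.\tag{11}$$

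Take fresh copies $B_i'$ of $B$, built from vectors $g_i'$. With $c:=1/(\rho+1)$, set

$$y_0:=(w,0),\qquad\xi_i:=cB_i'^*y_i,\qquad y_{i+1}:=y_i-B_i'\xi_i.$$

By (6), $\mathbb E\|y_{i+1}\|_2^2\le(1-c/k)\,\mathbb E\|y_i\|_2^2$ and $\mathbb E\|\xi_i\|_2^2\le\mathbb E\|y_i\|_2^2/k$. The $i$th term of $E:=k^{-1/2}\sum_{i\ge0}\xi_ig_i'^*$ thus has expected norm at most $te^{-ci/(2k)}$. The series converges almost surely, and $\mathcal K(E)=w$. Condition (3) makes $F$ continuous, so subadditivity and Jensen's inequality give

$$\mathbb EF(E)\le\sum_{i\ge0}f(te^{-ci/(2k)})\le f(t)+\frac{2k}c\tilde f(t).$$

Since $f\le\tilde f$, some realization satisfies (11).

Finally, take $s_0=0$ and $w:=\mathcal K(Y_0)$. By (b), some realization satisfies both the bound in (a) and $t\le2\sqrt\delta$. By (5), the matrix $M:=Y-SET$ belongs to $\mathcal V$. Concavity gives $|f(x)-f(s_j)|\le|x-s_j|f(s_J)/s_J$ for $x\ge0$. Using (1) and $F(SET)\le F(E)$, we obtain

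$$\frac1k\sum_i|f(\sigma_i(M))-f(\bar s_i)|\le3(\rho+1)\tilde f(2\sqrt\delta)+\frac{f(s_J)}{s_J}\sqrt J\,\tau.$$

As $\rho$ does not depend on $\delta$, this is less than $\varepsilon$ once we choose $\tau$, then $\omega$, then $\delta$. □

We turn to low-rank recovery. Say that $(s,u)$ is an *obstruction* for $f$ if $u\ge1$ is an integer and $s$ is a nonzero, nonincreasing, finitely supported sequence with $\sum_{j\le u}f(s_j)\ge\sum_{j>u}f(s_j)$. Define

$$C_f:=\sup\Big\{\frac{\|s\|_1^2}{u\|s\|_2^2}:\ (s,u)\text{ is an obstruction for }f\Big\}.$$

We shall see in Corollary 3 that $C_f\le4$.

**Theorem 2.** Let $f$ be a penalty satisfying (3). As $r\to\infty$ and $n_2/r\to\infty$ with $n_1\ge n_2$,

$$m_f\ge(C_f-o(1))\,rn_1.$$

If in addition $n_1/n_2\to\infty$, then $m_f=(C_f+o(1))\,rn_1$.

*Proof. Step 1: the lower bound.* Suppose that $m_f\le c\,rn_1$ along a subsequence, with $c<C_f$. Choose an obstruction $(s,u)$, a number $\varepsilon\in(0,1)$, and $\alpha$ such that $c(u+\varepsilon)<\alpha<\|s\|_1^2/\|s\|_2^2$. Put $k:=\lfloor r/(u+\varepsilon)\rfloor$. Since $r\ge uk+\varepsilon k$ and $f>0$ on $(0,\infty)$, the difference

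$$\sum_{i\le r}f(\bar s_i)-\sum_{i>r}f(\bar s_i)$$

is at least a positive constant times $k$. The matrix that Theorem 1 provides in $\ker\mathcal A$ then violates (2).

*Step 2: two estimates for Gaussian maps.* Assume that $n_1/n_2\to\infty$. Fix $\varepsilon>0$ and integers $h>4$ and $J$, and let $k=o(n_2)$. Let $\mathcal A$ have $m=hkn_1$ rows of independent Gaussian entries of variance $1/(kn_1)$. We claim that the following hold with probability tending to one. First,

$$\|\mathcal A(H)\|_2\ge(\sqrt h-1)\|H\|_2-\sum_j\|H_j\|_2\tag{12}$$

whenever $H=H_1+\dots+H_J$, where the $H_j$ have rank at most $k$ and mutually orthogonal row spaces. Second,

$$\|\mathcal A(E)\|_2\le(1+\varepsilon)\frac{\|E\|_1}{\sqrt k}+C_{h,\varepsilon}\|E\|_2\qquad\text{for all }E.\tag{13}$$

Fix an isometry $W\in\mathbb C^{n_2\times Jk}$. The map $\mathcal Y:X\mapsto\mathcal A(XW^*)$ is an $h\times J$ array of independent normalized square Gaussian matrices. By the theorem of Haagerup and Thorbjørnsen [8], the norm of any $*$-polynomial with matrix coefficients in these matrices converges to its norm at a free circular family. Such a family is $c_{ij}=U_{ij}+U_{ij}'^*$, where all the $U_{ij},U_{ij}'$ are isometries with mutually orthogonal ranges. The array $\mathbf c=(c_{ij})$ satisfies $\|\mathbf c\xi\|_2\ge\sqrt h\|\xi\|_2-\sum_j\|\xi_j\|_2$. By Cauchy–Schwarz,

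$$\mathbf c^*\mathbf c/w_0+\operatorname{diag}(1/w_1,\dots,1/w_J)\succeq hI$$

for each positive probability vector $(w_0,\dots,w_J)$.

Up to $o(1)$, the same holds for $\mathcal Y$ and any fixed finite set of vectors $w$. For each $\varepsilon'>0$, we can choose this set so that every probability vector is at most $(1+\varepsilon')w$, coordinatewise, for one of its members. Applying this to the probability vector proportional to $(\|\mathcal Y\xi\|_2,\|\xi_1\|_2,\dots,\|\xi_J\|_2)$, we get, in probability,

$$\min_{\|\xi\|_2=1}\Big(\|\mathcal Y\xi\|_2+\sum_j\|\xi_j\|_2\Big)\ge\sqrt h-o(1).$$

By concentration, this minimum exceeds $\sqrt h-1/2$ and $\|\mathcal Y\|\le C$, except with probability $e^{-ckn_1}$ for some $c>0$. The isometries $W$ have an $\varepsilon'$-net in operator norm of size $e^{O(kn_2)}$, so both bounds hold on the whole net. As $X(W-W')^*$ has rank at most $Jk$, the supremum of $\|\mathcal Y\|$ over all $W$ is at most $C/(1-\varepsilon')$. For small $\varepsilon'$, (12) follows.

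For a fixed unit vector $y\in\mathbb C^m$, consider the Frobenius distance from $\mathcal A^*y$ to the operator norm ball of radius $(1+\varepsilon')/\sqrt k$. Its median is eventually zero, since $n_2=o(n_1)$. It thus exceeds $t$ with probability at most $2e^{-t^2kn_1}$. A union bound over an $\varepsilon'$-net of the unit sphere, of size at most $(3/\varepsilon')^{2m}$, gives (13).

*Step 3: the upper bound.* Let $M\in\ker\mathcal A$. Write $M=H+E$, where $H_1,\dots,H_J$ carry the $Jk$ largest singular values in consecutive groups of $k$. Then

$$\sum_j\|H_j\|_2\le\|H\|_2+\frac{\|H\|_1}{\sqrt k},\qquad\|E\|_2\le\frac{\|M\|_1}{\sqrt{Jk}}.$$

For $J$ large in terms of $h$ and $\varepsilon$, (12) and (13) give

$$(\sqrt h-2)\|M\|_2\le(1+2\varepsilon)\|M\|_1/\sqrt k.$$

Take the least $k$ with $k(\sqrt h-2)^2>(1+2\varepsilon)^2C_fr$. Then $\|M\|_1^2>C_fr\|M\|_2^2$ for $M\ne0$, so $(\sigma(M),r)$ is not an obstruction, and (2) holds. Letting $h\to\infty$ and $\varepsilon\to0$ brings $m/(rn_1)$ down to $C_f$. □

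The constant can be evaluated for the usual penalties.

**Corollary 3.** For a penalty satisfying (3), one has $2<C_f\le4$. If $f$ has finite slope at the origin, then $C_f=4$. If $f(x)=x^q$ with $0<q\le1$, then

$$C_f=\sup_{0<t\le1}\frac{(1+t^{1-q})^2}{1+t^{2-q}}.$$

*Proof.* Let $f(x)=x^q$. Taking $u$ ones followed by $\lfloor ut^{-q}\rfloor$ copies of $t$, with $u\to\infty$, gives the inequality $\ge$. Conversely, scale an obstruction so that $\sum_{j\le u}s_j=u$. Then

$$\sum_{j\le u}s_j^2\ge u,\qquad\sum_{j>u}s_j^2\le\sum_{j>u}s_j^q\le\sum_{j\le u}s_j^q\le u.$$

If the tail vanishes, the ratio defining $C_f$ is at most $1$. Otherwise, write $\sum_{j>u}s_j^2=ut^{2-q}$ with $0<t\le1$. Hölder's inequality gives $\sum_{j>u}s_j\le ut^{1-q}$, which proves the formula. In particular, $C_{\rm id}=4$.

As in [6, Corollary 3], an obstruction for $f$ is one for $\rm id$, because $f(x)/x$ is nonincreasing. Hence $C_f\le4$. If the slope at the origin is finite, every strict obstruction for $\rm id$ becomes an obstruction for $f$ once scaled down enough, so $C_f=4$.

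Lastly, by (3), $f$ has positive left derivative at some $x>0$. For some $c>0$ and all small $\delta$, we thus have $f(x)\ge(1+c\delta)f((1-\delta)x)$. Taking $u$ copies of $x$ and $\lfloor(1+c\delta)u\rfloor$ copies of $(1-\delta)x$ gives $C_f\ge2+c\delta-O(\delta^2)$, hence $C_f>2$. □

In the tall regime of Theorem 2, the Schatten $1/2$-quasinorm therefore lowers the optimal constant from $4$ to $1+2/\sqrt3\approx2.155$. The penalties $\log(1+x)$ and $\min\{1,x\}$ bring no gain at leading order. No penalty satisfying (3) reaches the constant $2$ of rank minimization.

For square matrices, Theorem 2 does not improve on the dimension count. To go beyond it, we use the fact that the residual in Step 4 is Gaussian, so that its singular values cannot all be close to one another.

**Theorem 4.** For every $0<\alpha<(1+3\pi/8)^2=4.744\ldots$, there is $q_0<1$ with the following property. If $r$ and $n/r$ are large enough and $q_0\le q\le1$, then no linear map $\mathcal A:\mathbb C^{n\times n}\to\mathbb C^m$ with $m\le\alpha rn$ allows all matrices of rank at most $r$ to be recovered by Schatten $q$-quasinorm minimization.

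*Proof. Step 1: a quarter-circle bound.* Put $\mu:=8/(3\pi)$. We claim that any $n\times n$ Gaussian matrix $Z$ with covariance at most $\kappa$ and $\mathbb E\|Z\|_2^2=\beta^2n$ satisfies

$$\mathbb E\|Z\|_1\le n\big(\mu\beta+2\beta^{1/2}\kappa^{1/4}+\kappa^{1/2}\big).\tag{14}$$

We may assume $\beta>0$. Let $\phi_t(Z):=\log\det(I+Z^*Z/t^2)$, so that $\pi\|Z\|_1=\int_0^\infty\phi_t(Z)\,dt$. For independent standard Gaussian vectors $u,v$, we have $e^{-\phi_t(Z)}=\mathbb E_{u,v}\exp(2\mathrm i\operatorname{Re}(u^*Zv)/t)$. Hence

$$\mathbb Ee^{-\phi_t(Z)}=\mathbb E_{u,v}\exp\big(-\mathbb E_Z|u^*Zv|^2/t^2\big).$$

Changing measure so that $u,v$ have covariance $\lambda I$, and applying Jensen's inequality, we get

$$-\log\mathbb Ee^{-\phi_t(Z)}\le n\big[\lambda^2\beta^2/t^2+2(\lambda-1-\log\lambda)\big].$$

Choose $\lambda\in(0,1)$ with $t=\beta\lambda/\sqrt{1-\lambda}$. Since $\phi_t$ is $(\sqrt n/t)$-Lipschitz, it follows that

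$$\mathbb E\phi_t(Z)\le n(\lambda-1-2\log\lambda)+\kappa n/t^2.$$

Integration by parts gives

$$\int_0^\infty(\lambda-1-2\log\lambda)\,dt=\beta\int_0^1\frac{2-\lambda}{\sqrt{1-\lambda}}\,d\lambda=\frac{8\beta}3.$$

For $t<\sqrt\kappa$, we use instead $\mathbb E\phi_t(Z)\le n\log(1+\beta^2/t^2)\le2n\sqrt{\beta/t}$. Integrating the two bounds over their ranges yields (14).

*Step 2: a competitor of small nuclear norm.* Choose $s_0>0$ and $\tau>0$ with $\alpha<(1+s_0)^2$ and $\mu s_0<1-3\tau$. Consider any sequence of maps with $m\le\alpha rn$, $r\to\infty$, and $n/r\to\infty$. Apply Steps 1–4 of the proof of Theorem 1 with $J=1$, $s_1=1$, $k=r$, and $\delta$ so small that $\mu\sqrt{s_0^2+\delta}<1-3\tau$.

Put $Z:=\mathcal K^*\mathcal K(Y_0)$, so that $\mathcal K(Z)=\mathcal K(Y_0)$. Given $\mathbf B$, the matrix $(n/r)Z$ is Gaussian with covariance at most $C/r$, by (c). By (b), its expected squared Frobenius norm is at most $(s_0^2+\delta)n$. Applying (14) conditionally and then Jensen's inequality, we find, for large $r$,

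$$\mathbb E\|Z\|_1\le(1-3\tau)r.$$

*Step 3: lowering its rank.* Let $Z=U\Lambda W^*$ be a singular value decomposition, and let $g$ be standard Gaussian. Given $Z$, the matrix $U\Lambda^{1/2}gg^*\Lambda^{1/2}W^*$ has rank at most one, mean $Z$, and expected norm $\|Z\|_1$. By (4), where now $a=b$, its image under $\mathcal K$ has variance

$$\sum_\nu\sum_{i,j}\Lambda_{ii}\Lambda_{jj}|(U^*A_\nu W)_{ij}|^2\le a\|Z\|_2^2.$$

Let $\bar Z$ be the average of $Kr$ conditionally independent copies of this matrix, and let $t:=\sqrt n\,\|\mathcal K(Z-\bar Z)\|_2/r$. For $f(x)=x^q$, we obtain

$$\mathbb EF(\bar Z)\le K^{1-q}(1-3\tau)^q\,r,\qquad\mathbb Et^2\le\alpha\omega^2(s_0^2+1)/K.$$

By (11), there is a matrix $E$ with $\mathcal K(\bar Z+E)=\mathcal K(Y_0)$ and

$$F(\bar Z+E)\le\Xi:=F(\bar Z)+3(\rho+1)\,r\,t^q/q.$$

Choose the integer $K$ large, and then $q_0\in[1/2,1)$ close to $1$, so that $\mathbb E\,\Xi\le(1-2\tau)r$ for all $q\in[q_0,1]$. These choices depend only on $\alpha$.

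By Markov's inequality, $\Xi<(1-\tau)r$ with probability greater than $\tau$. By (a), with probability at least $1-\tau$,

$$F(Y)\ge\sum_i\min\{1,\sigma_i(Y)\}\ge(1-\tau)r.$$

Some realization satisfies both bounds. The matrix $Y$ has rank at most $r$. By (5), the matrix $S(\bar Z+E)T$ has the same measurements as $Y$, and its value of $F$ is strictly smaller. Recovery thus fails along a subsequence of every sequence of maps and exponents $q\in[q_0,1]$, which proves the theorem. □

We do not claim that the constant in Theorem 4 is optimal, and we do not know whether every fixed $q>0$ requires asymptotically more than $4rn$ measurements for square matrices. For the nuclear norm, the separation from rank minimization holds in every shape. Indeed, property (2) passes to an $n_2\times n_2$ corner, so Theorems 2 and 4 give, for $n_1\ge n_2$ and $r$, $n_2/r$ large enough,

$$m_{\rm id}\ge r\max\{3.99\,n_1,\ 4.74\,n_2\}\ge1.08\cdot2r(n_1+n_2).$$

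**References**

[1] G. Aubrun and S. Szarek. Alice and Bob Meet Banach. American Mathematical Society, 2017.

[2] K. Audenaert. A generalisation of Mirsky's singular value inequalities. arXiv:1410.4941, 2014.

[3] S. Belinschi, B. Collins, and I. Nechita. Eigenvectors and eigenvalues in a random subspace of a tensor product. Inventiones Mathematicae 190, 647–697, 2012.

[4] J. A. Chávez-Domínguez and D. Kutzarova. Stability of low-rank matrix recovery and its connections to Banach space geometry. Journal of Mathematical Analysis and Applications 427, 320–335, 2015.

[5] Y. C. Eldar, D. Needell, and Y. Plan. Unicity conditions for low-rank matrix recovery. arXiv:1103.5479, 2011.

[6] S. Foucart. Concave Mirsky inequality and low-rank recovery. SIAM Journal on Matrix Analysis and Applications 39, 99–103, 2018.

[7] L. Gurvits. Classical complexity and quantum entanglement. Journal of Computer and System Sciences 69, 448–484, 2004.

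[8] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. Annals of Mathematics 162, 711–775, 2005.

[9] M. Haikin, R. Zamir, and M. Gavish. Frame moments and Welch bound with erasures. Proc. IEEE International Symposium on Information Theory, 2018.

[10] S. Oymak and B. Hassibi. New null space results and recovery thresholds for matrix rank minimization. arXiv:1011.6326, 2010.

[11] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. Journal of Multivariate Analysis 54, 175–192, 1995.

[12] M. Stojnic, F. Parvaresh, and B. Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. IEEE Transactions on Signal Processing 57, 3075–3085, 2009.

[13] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. Journal of Fourier Analysis and Applications 15, 262–278, 2009.

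[14] Z. Xu. The minimal measurement number for low-rank matrices recovery. arXiv:1505.07204, 2015.
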